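# Heat-Diffusion Routing on Trees: A Criterion for Throughput Optimality and a Ten-Link Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat-Diffusion (HD) is a variant of back-pressure routing that multiplies each queue differential by a link weight. We ask whether it is throughput optimal on a tree directed to one destination, where it has no route to choose. Link costs are time-invariant, and arrivals and channels are i.i.d. Outside a null set of weights, HD stabilizes all admissible loads, for every conflict graph and channel law, if and only if an explicit quadratic form is nonnegative on vectors with entries of both signs. For equal link costs, this criterion reduces to counting links. In particular, at $\beta=0$ and under $K$-hop interference with $K\le 8$, HD on a line is throughput optimal for every channel law if and only if the line has at most ten links. We also give a tree of depth two, with a suitable conflict graph and channel law, on which HD is unstable below 87% of capacity.

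## 1 Introduction

Back-Pressure (BP) stabilizes every load inside the capacity region of a wireless network [1]. The Heat-Diffusion (HD) policy of Banirazi, Jonckheere and Krishnamachari [2] scales the queue differential on link $e$ by a weight $\phi_e$. This weight depends on the cost of the link, on a parameter $\beta$, and on whether the link enters the destination. Theorem 2 of [2] states that HD is always throughput optimal.

When routes compete, the weights can simply favor a slow one (Remark 1). This paper removes that effect and asks: *is HD throughput optimal when every packet has only one route?* On a tree, no transmission is misdirected, and the rate that each link must carry is fixed in advance. We find that HD can still fail, through growing oscillations, and we determine when it does.

*Related works—* Known extensions of BP include cone schedulers with a symmetric positive definite matrix whose off-diagonal entries are nonpositive [3], and policies whose node weights form the gradient of a potential [4, 5]. Leonardi [5] gives general sufficient conditions of this kind and names necessary and sufficient conditions as a long-term goal. These results do not cover HD, whose node weights form a gradient only if $\phi$ is constant on each branch of the tree. A data collection protocol based on HD is evaluated in [6].

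Oscillatory instability below capacity is classical for priority networks [7]. Bramson, D'Auria and Walton [8] prove it for multihop MaxWeight without differentials, and show that this policy is stable on tandems of every length when mean service requirements are equal. Our basic Lyapunov function is borrowed: it is the gap function of best response dynamics [9], and a version of it is used in [8]. The passage from fluid to stochastic models follows [10, 11].

*Contributions—* For time-invariant costs and i.i.d. arrivals and channels, we prove the following.

*(Criterion)* Apart from an explicit null set of weights, we characterize the weighted trees on which HD is throughput optimal for all conflict graphs and channel laws. The condition is strictly weaker than positive semidefiniteness of the system matrix.

*(Size)* For equal link costs, we classify all trees. At $\beta=0$, the condition holds exactly when every branch has at most nine links or the tree has ten links.

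*(K-hop)* For equal costs and a single branch of depth at least $K+3$, the same threshold is exact under standard $K$-hop interference.

*(Loss)* At $\beta=0$, there is a tree network on which HD loses more than 13% of capacity.

*Organization—* Section 2 gives the model and Sec. 3 its fluid limit. The criterion is in Sec. 4, the thresholds in Sec. 5, and the loss of capacity in Sec. 6.

*Notation—* The symbols $\succ$, $\succcurlyeq$, $|v|$ and $v^\pm$ are entrywise. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_e$ for a unit vector. A vector is *mixed* if it has a positive and a negative entry. The set $\operatorname{Sgn}(t)$ is $\{t/|t|\}$ for $t\ne0$ and $[-1,1]$ for $t=0$.

***Note:*** Proofs are collected in the Appendix.

## 2 Preliminaries

Consider a tree with $n$ links directed toward a destination $d$. Each other node has one outgoing link and shares its label with that link. A *branch* consists of a link into $d$ and all links upstream of it. The *depth* is the largest number of links on a route.

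Let $B$ be the $n\times n$ node-link incidence matrix without the row of $d$, with $+1$ at tails and $-1$ at heads. Then $(B^{-1}s)_e$ is the sum of $s$ over node $e$ and all nodes upstream of it. Queues are real-valued and evolve by
$$q(t+1)=q(t)+a(t)-Bf(t).$$
Arrivals are i.i.d. with mean $a$ and finite variance. Independently, channel states are i.i.d. on a finite set. State $j$ has probability $\pi_j$ and link capacities $\mu^j\succcurlyeq0$. As in [2], capacities may vanish.

A schedule is a maximal independent set of a fixed conflict graph on the links. Under $K$-hop interference, two links conflict when their distance in the line graph is at most $K$. Thus $K=1$ forbids a shared node.

Let $\Gamma_j$ be the convex hull of the vectors $0\preccurlyeq f\preccurlyeq\mu^j$ supported on a schedule. Put $\Gamma=\sum_j\pi_j\Gamma_j$ and $\lambda=B^{-1}a$.

**Definition 1.** The arrivals are *admissible* if $\lambda\prec f$ for some $f\in\Gamma$. The network is *stable* if $\limsup_{T}T^{-1}\sum_{t<T}\mathbb E\|q(t)\|<\infty$ from every initial state.

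### 2.1 HD Policy

Given costs $\rho_e\ge1$ and $\beta\in[0,1]$, put
$$\phi_e=(1-\beta)/\vartheta_e+\beta/\rho_e,\qquad \Phi=\operatorname{diag}(\phi),\qquad x=\Phi B^\top q,$$
where $\vartheta_e=1$ for links into $d$ and $\vartheta_e=2$ otherwise. HD computes $\hat f_e=\min\{x_e^+,\mu_e\}$, selects a schedule maximizing $\sum_e(2x_e\hat f_e-\hat f_e^2)$, and sends $\hat f_e$ on its links. Ties are broken arbitrarily. Sections 3 and 4 apply to any fixed $\phi\in(0,1]^n$.

### 2.2 Problem Statement

**Definition 2.** HD is *throughput optimal* for a weighted tree and a conflict graph if it is stable for every channel law and all admissible arrivals. It is *universally throughput optimal* if this holds for every conflict graph. It *diverges* if, from some initial state, $\liminf_t\|q(t)\|/t>0$ with positive probability.

We seek the weighted trees on which HD is throughput optimal.

*Remark 1.* With competing routes, three nodes already defeat HD. Take links $sd$, $sr$, $rd$ of capacities $1,2,6$, with 1-hop interference and $\beta=0$. The scheduling weight of $sr$ is at most $\max_{0\le f\le1}(2q_sf-4f^2)$, which is below that of $sd$ whenever $q_s>0$. So HD carries at most one packet per slot from $s$, although the relay route supports $3/2$.

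## 3 HD Fluid Model

Define
$$A=\Phi B^\top B,\qquad S=\tfrac12(A+A^\top),\qquad F(u)=u^\top Au .$$
The matrix $A$ has positive eigenvalues and positive diagonal. Its inverse is entrywise nonnegative, with positive diagonal.

A *fluid solution* is a Lipschitz path $q(t)\succcurlyeq0$ such that, almost everywhere,
$$\dot q=a-Bf,\qquad f\in\arg\max_{f'\in\Gamma}\,x\cdot f'. \tag{1}$$
Along it, $\dot x=-A(f-\lambda)$. Multiplying $\Phi$ by a positive constant does not change (1).

**Definition 3.** Let $C$ be a closed cone of queue vectors, and let $\ell$ be a linear functional that is positive on $C\setminus\{0\}\neq\emptyset$. Put $C_1=C\cap\{\ell=1\}$. We call $C$ an *escape cone* if there is $T$ such that every fluid solution from $C_1$ reaches $\operatorname{int}C\cap\{\ell>1\}$ by time $T$ without passing through $0$.

Interiors are relative to the nonnegative orthant. If the queues always remain in a subspace, the whole definition may be read within that subspace.

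**Lemma 1.** (i) If, for some $T$, every fluid solution with $\|q(0)\|\le1$ has $\|q(T)\|\le\frac12$, then the network is stable. (ii) If there is an escape cone, then HD diverges.

Let $h(x)=\max_{f\in\Gamma}x\cdot f$ and $V=h(x)-\lambda\cdot x$.

**Lemma 2.** For admissible arrivals, $V$ lies between two positive multiples of $\|q\|$. Along fluid solutions, $\dot V=-F(f-\lambda)$ almost everywhere.

*Remark 2.* With $s=Bu$ we have $F(u)=s^\top M_\circ s$, where $M_\circ=(BB^\top)^{-1}B\Phi B^\top$ is the system matrix of [2]. Lemma 1 of [2] states that this form is always positive, which is false. At $\beta=0$, on one branch with link $1$ entering $d$, it equals $\frac12(\|s\|^2+s_1\sum_is_i)$. For ten nodes and $s=(-2,1,\dots,1)$, this is $-\frac12$.

## 4 HD Throughput Optimality on Trees

A negative direction of $F$ does not by itself cause instability. Our unstable networks are built from a plane in which the queues can rotate.

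**Definition 4.** A *rotor* is a pair $(\bar x,U)$ with the following properties.

- The vector $\bar x\succcurlyeq0$ is positive on all links into $d$.
- $U$ is a two-dimensional subspace orthogonal to $\bar x$.
- $F$ takes both signs on $U$, and the bilinear form $u^\top Av$ has positive determinant on $U$.

Two independent vectors $u_1,u_2\in U$ with $F(u_k)=0$ are called its *axes*.

For a rotor, $(\Phi B^\top)^{-1}\bar x\succ0$, and hence $p:=A^{-1}\bar x\succ0$. Below, $\mathcal O$ is an open cone around $\bar x$. We take it so narrow that on it $q\succ0$, and $x_e>0$ whenever $\bar x_e>0$.

Call a vector $g$ a *switch* if two conditions hold. First, $g^+$ and $g^-$ are each supported on a schedule. Second, under capacities $2|g|$ and for $x\in\mathcal O$, every maximizer of $x\cdot f$ has the form $|g|+\sigma g$ with $\sigma\in\operatorname{Sgn}(g\cdot x)$.

Given finitely many switches, create one channel state for each. For every link with $\bar x_e>0$, add a state in which only that link has positive capacity, equal to $k_e$. Make the states equally likely and multiply all capacities by their number. For $\tau>0$, set
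$$\lambda=\sum_{e:\,\bar x_e>0}k_e\mathbf 1_e+\sum_g|g|+\tfrac32\tau p. \tag{2}$$
A maximizer over $\Gamma$ is a sum of maximizers over the sets $\pi_j\Gamma_j$. So in $\mathcal O$ the fluid model is
$$\dot x=A\Big(\tfrac32\tau p-\sum_g\sigma_gg\Big),\qquad\sigma_g\in\operatorname{Sgn}(g\cdot x). \tag{3}$$
Provided $a=B\lambda\succcurlyeq0$, the arrivals are admissible whenever
$$2\tau p=\sum_g\sigma_gg\quad\text{for some }\sigma_g\in[-1,1], \tag{4}$$
because then $\lambda+\frac12\tau p\in\Gamma$.

**Lemma 3 (Spiral).** Fix a rotor with axes $u_1,u_2$, and fix $\mathcal O$. For all small $\tau>0$, one can add an $O(\tau)$ multiple of $u_2$ to $u_1$ so that (3), with the four vectors $g=\frac12(u_k\pm\tau p)$, has an escape cone $C$. Moreover, $C_1$ meets $\bar x+AU$. Solutions from $C_1$ stay in a compact subset of $\mathcal O$ up to a common time $T$, at which they lie in $\operatorname{int}C\cap\{\ell>1\}$.

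**Lemma 4.** If $F(u)<0$ for some mixed $u$, then there is a rotor with $\bar x\succ0$ whose axes have no zero entries and have the same sign pattern.

Call $\phi$ *exceptional* if $S$ is positive semidefinite and $u^\top Av\neq0$ for some $u,v\in\ker S$. Such weights form a null set, since the polynomial $\det S$ is nonzero at $\phi=\mathbf 1$. They require $\dim\ker S\ge2$. They therefore never occur on a line, where $S$ is tridiagonal with nonzero entries next to the diagonal.

**Theorem 1 (Tree Criterion).** *For nonexceptional weights, HD is universally throughput optimal on a tree if and only if*
$$u^\top\Phi B^\top Bu\ge0\quad\text{for every mixed }u. \tag{5}$$
*If (5) fails, HD diverges for some channel law, admissible arrivals, and conflict graph with only two schedules.*

*Remark 3.* Condition (5) is an eigenvalue test. It holds exactly when either $S$ is positive semidefinite, or $F\ge0$ on every coordinate hyperplane and $S$ has a positive eigenvector with negative eigenvalue. Necessity follows by continuity. Conversely, in the second case $S$ has exactly one negative eigenvalue, so $\{F<0\}$ consists of two opposite convex cones. They avoid the coordinate hyperplanes, and hence lie in the positive and negative orthants.

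## 5 Size Threshold for Uniform Link Costs

Let all links have cost $\rho$, let $\beta<1$, and put
$$m_*=\left\lfloor\Big(3+\frac{4\beta}{(1-\beta)\rho}\Big)^{2}\right\rfloor .$$
At $\beta=0$, costs play no role and $m_*=9$.

**Theorem 2 (Size Threshold).** *For uniform costs and $\beta<1$, HD is universally throughput optimal on a tree if and only if every branch has at most $m_*$ links or $n=m_*+1$.*

The conflict graph in Theorem 1 is tailored to the weights. The next theorem shows that standard interference produces the same threshold.

**Theorem 3 ($K$-hop Threshold).** *Take uniform costs, $\beta<1$ and $K\ge1$, and let the tree be a single branch of depth at least $K+3$. Under $K$-hop interference, HD is throughput optimal if and only if $n\le m_*+1$. For larger $n$, it diverges for some channel law and admissible arrivals.*

A line with $n\ge11$ has depth at least $K+3$ whenever $K\le8$. Theorems 2 and 3 therefore give the following.

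**Corollary 1.** *At $\beta=0$ and under $K$-hop interference with $1\le K\le8$, HD is throughput optimal on a line if and only if the line has at most ten links.*

*Remark 4.* The threshold is caused by the factor $\vartheta_e$ of [2]. The weights used in [6] omit this factor and satisfy (5) when costs are equal. For unequal constant costs, Theorem 1 applies to them as well.

## 6 Loss of Capacity on a Tree

The constructions above use loads close to capacity. The loss can also be substantial.

*Two gateways:* Take $\beta=0$ and two branches, each consisting of a gateway node with $m$ leaves. Two links conflict exactly when they lie in different branches. There are four equally likely channel states.

- In state $j\in\{1,2\}$, gateway link $j$ has capacity $5.6$ and the other gateway link has capacity $4$. Each leaf link has $1.01/m$ times the capacity of its own gateway link.
- In state $2+j$, only gateway link $j$ is available, with capacity $4\cdot10^{-4}$.

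Every leaf receives exactly $1.21/m$ packets per slot.

**Theorem 4 (Loss of Capacity).** *For large $m$, HD diverges on this network, although the arrivals remain admissible when divided by $0.87$.*

A full gateway nearly doubles the scheduling weight of its branch, so that branch keeps the channel even in its bad state. The two branches then take turns doing so.

## 7 Conclusion

On a tree with nonexceptional weights, universal throughput optimality of HD is decided by the sign of one quadratic form on mixed vectors. For equal costs, the answer depends only on branch sizes. Dividing each scheduling weight by $\phi_e$, with forwarding unchanged, gives (1) with $\Phi=I$ and so restores throughput optimality on every tree.

We have not settled the exceptional weights, or $K$-hop interference on the trees that Theorems 2 and 3 leave uncovered. Our unstable trees all use time-varying channels, so the threshold for static channels also remains open.

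## Appendix: Proof of Theorems and Lemmas

We use the following chain rule. If $\psi$ is convex and $x(t)$ is Lipschitz, then for almost every $t$ we have $\frac{d}{dt}\psi(x)=v\cdot\dot x$ for every subgradient $v$ of $\psi$ at $x(t)$.

### Proof of Lemma 1

In state $j$, HD maximizes $2x\cdot f-\|f\|^2$ over the flows allowed by some schedule. Hence $x\cdot f(t)$ is within a constant of $\max_{\Gamma_j}x\cdot f$.

Take scales $r\to\infty$ and sample paths with $q(0)/r$ bounded. Suppose that cumulative arrivals and channel state counts stay within $o(r)$ of their means for $\lceil rT\rceil$ slots. Cumulative flows are uniformly Lipschitz, so a subsequence of $q(\lceil rt\rceil)/r$ converges uniformly. On every interval, the limiting flow has its mean in $\Gamma$ and satisfies $\int x\cdot f\ge\int h(x)$. The limit is therefore a fluid solution. The same argument shows that limits of fluid solutions are fluid solutions. For fixed $\eta>0$, Kolmogorov's inequality bounds the probability of a deviation above $\eta r$ by $O(1/r)$.

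(i) Scaled cumulative arrivals converge in $L^2$, so $\|q(\lceil rT\rceil)\|^2/r^2$ is uniformly integrable. Thus there is $r_0\ge1$ such that $\mathbb E\|q(\lceil rT\rceil)\|^2\le r^2/2$ whenever $r\ge\max\{r_0,\|q(0)\|\}$.

Put $t_1=0$, $r_k=\max\{r_0,\|q(t_k)\|\}$ and $t_{k+1}=t_k+\lceil r_kT\rceil$. Then $\mathbb Er_{k+1}^2\le r_0^2+\frac12\mathbb Er_k^2$, so $\mathbb Er_k^2$ is bounded. The expected sum of $\|q(t)\|$ over block $k$ is $O(\mathbb Er_k^2)$. The first $N$ blocks cover the first $N$ slots, which proves stability.

(ii) There are $\eta,r_0>0$ with the following property. Suppose $q\in C$, $r=\ell(q)\ge r_0$, and the deviations over the next $\lceil rT\rceil$ slots are at most $\eta r$. Then within those slots the process reaches $C\cap\{\ell\ge(1+\eta)r\}$, and it keeps $\|q\|\ge\eta r$ until then. Otherwise, letting $\eta\to0$ and $r\to\infty$ would give a fluid solution violating Definition 3.

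Iterate at these hitting times. The failure probabilities sum to $O(1/\ell(q(0)))$, which is below one for large $q(0)\in C$. If no step fails, the scales $r_k$ grow at least geometrically and step $k$ ends by time $O(r_k)$. So $\|q(t)\|$ grows linearly. ∎

### Proof of Lemma 2

The set $\Gamma$ is closed downward in the nonnegative orthant and contains $\lambda+\epsilon\mathbf 1$ for some $\epsilon>0$. Hence $h(x)=h(x^+)$ and $V\ge\epsilon\|x^+\|_1$. Each $q_i$ is the sum of $x_e/\phi_e$ along the route from $i$, so $\|q\|=O(\|x^+\|_1)$. The upper bound on $V$ is clear. Finally, $f-\lambda$ is a subgradient of $V$ at $x$, and the chain rule gives $\dot V=-F(f-\lambda)$. ∎

### Proof of Lemma 3 (Spiral)

Put $G_{kl}=u_k^\top Au_l$. The rotor conditions say that $G_{12}G_{21}<0$ and $G_{12}+G_{21}\ne0$. Let $\gamma_1=|G_{21}|$ and $\gamma_2=|G_{12}|$, so that $\gamma_1G_{12}+\gamma_2G_{21}=0$.

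Let $R>0$ be a small constant, fixed below. Add a multiple of $u_2$ to $u_1$ so that $G_{11}=-\nu$, where $\gamma_1\nu=\frac32R\tau$. The other entries of $G$ do not change.

*Coordinates.* Since $G$ is invertible and $\bar x\perp U$, we have $\bar x\notin AU$. Choose $\ell$ with $\ell(\bar x)=1$ and $\ell(AU)=0$, and put $w_k=u_k\cdot x$. The map $(\ell,w_1,w_2)$ is bijective on $\mathbb R\bar x+AU$. Let $z$ be the projection of $x$ onto its kernel along this subspace. Define
$$b=\tau\,p\cdot x,\qquad N=\sum_{k=1}^2\gamma_k\max\{|w_k|,b\},$$
$$C=\{x:\ \|z\|\le R\ell,\ \ |N-R\ell|\le R\ell/2\}.$$
For small $\tau$, the set $C_1$ meets $\{z=0\}$, and hence meets $\bar x+AU$. Consider the compact set
$$\Omega=\{0.9\le\ell\le6,\ \ \|z\|\le2R,\ \ |N-R\ell|\le3R/4\},$$
which contains $C_1$ in its interior. On $\Omega$ we have $x/\ell=\bar x+O(R)$, uniformly in small $\tau$. Fix $R$ so that $\Omega\subset\mathcal O$ and $p\cdot x>0$ on $\Omega$. From now on, constants may depend on $R$ but not on $\tau$.

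On $\Omega$ we have $0<b=O(\tau)$ and $N\ge0.15R$. So if $|w_k|\le b$ for one index, the other coordinate of $w$ is bounded away from zero.

*Dynamics in $\Omega$.* Let $\sigma_{k\pm}$ be the signs in (3). Put $s_k=(\sigma_{k+}+\sigma_{k-})/2$ and $\chi_k=(\sigma_{k+}-\sigma_{k-})/2\in[0,1]$. If $|w_k|>b$, then $s_k=\operatorname{sgn}w_k$ and $\chi_k=0$. In particular $\chi_1+\chi_2\le1$. Equation (3) becomes
$$\dot z=0,\quad\dot\ell=\tau(\tfrac32-\chi_1-\chi_2),\quad\dot w_1=\nu s_1-G_{12}s_2,\quad\dot w_2=-G_{21}s_1 .$$
Thus $\tau/2\le\dot\ell\le3\tau/2$. Apply the chain rule to $\max\{|w_k|,b\}=\frac12|w_k+b|+\frac12|w_k-b|$. The terms in $s_1s_2$ cancel, and
$$\frac d{dt}(N-R\ell)=\gamma_1\nu s_1^2+(\gamma_1\chi_1+\gamma_2\chi_2)\dot b-R\tau(\tfrac32-\chi_1-\chi_2).$$
This vanishes when both $|w_k|>b$, and it is $O(\tau)$ otherwise.

*Time in the strips $|w_k|\le b$.* Suppose $|w_1|\le b$ at some time. Speeds are bounded, so for a further time $c>0$, independent of $\tau$, the coordinate $w_2$ keeps its sign and stays outside its strip. During that time $w_1$ moves monotonically at speed at least $\gamma_2-\nu$. It therefore spends only $O(\tau)$ of that time in its strip. The same holds with the indices exchanged.

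Take $T=3/\tau$. Up to time $T$, or the first exit from $\Omega$, the visits to the strips are covered by $O(1/\tau)$ such intervals. Their total duration is $O(1)$, so $N-R\ell$ changes by $O(\tau)$.

A solution from $C_1$ therefore keeps $|N-R\ell|\le R/2+O(\tau)$, $\|z\|\le R$ and $1\le\ell\le5.5$. It cannot leave $\Omega$ by time $T$. At time $T$ we have $\ell\ge2.5$, so both inequalities defining $C$ are strict. ∎

### Proof of Lemma 4

For $n\le2$, the off-diagonal entries of $S$ are nonpositive and (5) holds. So $n\ge3$.

*Case $n\ge4$.* First, $F$ is positive definite on some plane. If the tree has two leaves $i,j$, take the vectors $u$ with $Bu$ supported on $\{i,j\}$. For these, $F(u)=(B\Phi u)\cdot(Bu)=\phi_iu_i^2+\phi_ju_j^2$. Otherwise the tree is a line, and two links without a common node span such a plane. As $F$ also takes a negative value, $S$ has rank at least three. Consequently $F$ vanishes identically on no hyperplane.

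The mixed vectors form a connected open set, which stays connected when $\ker S$ is removed. The form $F$ takes both signs on it, since $F(\mathbf 1_e)>0$. It thus contains a smooth piece of the hypersurface $\{F=0\}$, and no open part of this piece lies in a hyperplane.

The matrix $A$ is not symmetric, since it would then be positive definite, and it is not skew. Hence the real eigenspaces of $A^{-1}A^\top$ are proper. Choose a mixed $u$ with $F(u)=0$ outside these eigenspaces and outside the coordinate hyperplanes. With $J=A-S$, the vectors $Su$ and $Ju$ are then independent.

Consider those $v\perp Su$ for which $u,v$ span a plane orthogonal to some positive vector. They form an open subset of $(Su)^\perp$. This subset is nonempty, because $u$ is orthogonal to some $\bar x\succ0$, and $\{\bar x,Su\}^\perp$ has dimension at least two. Choose such a $v$ with $F(v)\ne0$ and $v^\top Ju\ne0$. In the basis $u,v$, the determinant in Definition 4 is $(v^\top Ju)^2>0$.

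Now let $u'=u+\epsilon Su$, with the sign of $\epsilon$ chosen so that $F(u')F(v)<0$. The equation $F(u'+tv)=0$ has two real roots, both tending to zero with $\epsilon$. For small $\epsilon$, the plane $U=\operatorname{span}(u',v)$ still has a positive normal and a positive determinant. Both axes have the sign pattern of $u$.

*Case $n=3$.* For $\bar x\succ0$, take $U=\bar x^\perp$. In an orthonormal basis of $U$, the determinant equals $\det A\cdot\bar x^\top A^{-1}\bar x/\|\bar x\|^2>0$. It remains to find the axes.

Suppose $F$ takes a negative value on a coordinate plane, say the one where the third entry vanishes. Then $F(1,t,0)=0$ has two roots of the same sign, as their product is $S_{11}/S_{22}>0$. Take $\bar x=(\epsilon,\epsilon^2,1)$ with $\epsilon>0$ small. The axes are $(1,t,-\epsilon-\epsilon^2t)$ with $t$ near those roots, and their sign patterns agree.

Otherwise each coordinate plane contains at most one line of zeros of $F$. Choose $\bar x\succ0$ orthogonal to a mixed vector with $F<0$, and perturb it so that $U$ contains none of those lines. Then $F$ is indefinite on $U$, and each closed sector of $U\cap\{F\le0\}$ meets the coordinate planes only at $0$. The two edges of one sector are the required axes. ∎

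### Proof of Theorem 1 (Tree Criterion)

*Necessity.* Suppose (5) fails, and take the rotor of Lemma 4. Let two links conflict exactly when $u_1$ has opposite signs on them. There are then two schedules. For small $\tau$, the four vectors of Lemma 3 have the sign pattern of $u_1$, so they are switches. They satisfy (4) with $\sigma_{k\pm}=\pm1$. Choose the constants $k_e$ in (2) successively from the leaves to $d$, so large that $B\lambda\succ0$. The arrivals are admissible, and Lemmas 3 and 1(ii) give divergence.

*Sufficiency when $S$ has an eigenvalue $-\alpha<0$.* Write $u=f-\lambda$ and $y=B^{-1}q\succcurlyeq0$, so that $\dot y=-u$. By (5) and continuity, $F(v)<0$ implies $v\succ0$ or $v\prec0$. So there is an eigenvector $\delta\succ0$ for $-\alpha$. Scale it to be as large as possible subject to $\lambda+\delta\in\Gamma$. Admissibility ensures $\delta\neq0$.

Let $q\ne0$, so that $x^+\ne0$. Maximality of $\delta$ excludes $u\succ\delta$. The inequalities
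$$x^+\cdot f\ge x\cdot f=h(x^+)\ge x^+\cdot(\lambda+\delta)$$
exclude $u\prec\delta$. Therefore
$$0\le F(u-\delta)=F(u)+2\alpha\,\delta\cdot u-\alpha\|\delta\|^2 .$$
By Lemma 2,
$$\frac d{dt}\big(V+2\alpha\,\delta\cdot y\big)=-F(u)-2\alpha\,\delta\cdot u\le-\alpha\|\delta\|^2 .$$
Fluid solutions from the unit ball thus reach zero in bounded time and stay there. Lemma 1(i) applies.

*Sufficiency when $S$ is positive semidefinite.* Now $V$ is nonincreasing. By scaling and Lemma 1(i), it suffices to show that $V$ falls from $1$ to $\frac12$ within a uniform time. Suppose not. Then for every $k$, some solution has $V\in[\frac12,1]$ on $[0,k^2]$. On some interval of length $k$, its value of $V$ drops by at most $1/k$. Shifting time and passing to a limit gives a solution on $[0,\infty)$ with $V$ equal to a constant $V_0>0$.

Along this solution, $u(t)\in\ker S$ almost everywhere, so $x(t)-x(0)\in A\ker S$. As $\phi$ is nonexceptional,
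$$V_0=u(t)\cdot x(t)=u(t)\cdot x(0).$$
Integration gives $V_0t=(y(0)-y(t))\cdot x(0)$. This is impossible, since $y$ is bounded by Lemma 2. ∎

### Proof of Theorem 2 (Size Threshold)

Rescale the weights to $\kappa>1$ on links into $d$ and $1$ elsewhere. Then
$$\theta:=\frac{\kappa+1}{\kappa-1}=3+\frac{4\beta}{(1-\beta)\rho}.$$
The matrix $A$ is block diagonal over branches. On a branch of $m$ links, with link $1$ entering $d$,
$$u^\top Av=Bu\cdot Bv+(\kappa-1)\,u_1(Bv)_1. \tag{6}$$
With $s=Bu$, this gives $F=\|s\|^2+(\kappa-1)s_1\sum_is_i$. For $m=1$ this is positive definite. For $m\ge2$, as a form in $s$, it has the simple eigenvalue $1-(\kappa-1)(\sqrt m-1)/2$, with eigenvector $\mathbf 1-\sqrt m\,\mathbf 1_1$. Its other eigenvalues are at least $1$. So it is positive semidefinite exactly when $m\le\theta^2$, and its kernel has dimension at most one. In particular, the weights are nonexceptional.

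If all branches have at most $m_*$ links, then (5) holds.

Suppose some branch is larger. Choose $m_*+1$ of its links forming a subtree that contains link $1$. On this subtree, $u=B^{-1}(\mathbf 1-\sqrt{m_*+1}\,\mathbf 1_1)$ is positive and has $F(u)<0$. If $n>m_*+1$, extend $u$ by zeros. A small perturbation then violates (5).

If $n=m_*+1$, we check that $F\ge0$ on each hyperplane $u_e=0$. For $e=1$, we have $F=\|s\|^2$. For $e\ne1$, the vector $s$ sums to zero on the subtree rooted at $e$. So $F$ is at least the branch form on the remaining nodes, of which there are at most $m_*$. As in Remark 3, $\{F<0\}$ now consists of two opposite convex cones that avoid the coordinate hyperplanes. One of them contains a positive vector, so (5) holds. Theorem 1 completes the proof. ∎

### Proof of Theorem 3 ($K$-hop Threshold)

Theorem 2 covers $n\le m_*+1$, so let $n-1>\theta^2$. The four vectors of Lemma 3 need not be switches under $K$-hop interference. We add large *carrier* vectors to them, chosen so that the carriers cancel in the fluid model.

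*Step 1: carriers.* Label a longest route $1,\dots,L$, starting from $d$. Node $L$ is a leaf. Let $P$ consist of $1$, $L$, and all numbers $2+iK<L$ with $i\ge0$. Consecutive members of $P$ conflict and other pairs do not, so $P$ induces a path in the conflict graph. It contains $Y=K+2$, with $2<Y<L$. Let $\omega_e\in\{1,2\}$ be the degree of $e$ in this path.

Call the links into node $1$, other than link $2$, *siblings*. For small $\epsilon>0$, set $\bar x_L=1/\epsilon$ and $\bar x_Y=\epsilon$. Set $\bar x_e=1$ on the rest of $P$ and on the siblings, and $\bar x_e=0$ elsewhere. The carriers are:

- $c_0$, supported on $P$, with entries $\pm\omega_e/\bar x_e$ of alternating sign;
- $c_e=\mathbf 1_e-\mathbf 1_2$ for each sibling $e$;
- $c_e=\mathbf 1_e$ for every other $e\notin P$.

They are independent and orthogonal to $\bar x$. For $e\notin P$ we have $(c_e)_1=(Bc_e)_1=0$, while $(c_0)_1(Bc_0)_1>0$. By (6), the matrix $D=(c^\top Ac')$ indexed by carriers is symmetric and positive definite.

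*Step 2: a rotor with $AU$ orthogonal to all carriers.* Consider the equations $\epsilon\bar x\cdot v=0$, $\epsilon c_0\cdot Av=0$ and $c_e\cdot Av=0$. As $\epsilon\to0$, they converge to
$$v_L=0,\qquad(Av)_Y=0,\qquad c_e\cdot Av=0\quad(e\notin P). \tag{7}$$
These equations are independent. Indeed, those after the first are independent, and $v=A^{-1}\mathbf 1_L$ satisfies them but has $v_L>0$. Hence the solution space varies continuously at $\epsilon=0$.

Let $U_0$ consist of the vectors $v$ for which $Bv$ equals some $s_1$ at node $1$, zero at node $L$, and a common value $s_2$ at the other $n-2$ nodes. Then $v_L=0$. For $e\ne1$, the entry $(Av)_e$ is the difference of $Bv$ across link $e$. So $U_0$ satisfies (7).

By (6), in the coordinates $(s_1,s_2)$ the bilinear form has matrix
$$\begin{pmatrix}\kappa&0\\(\kappa-1)(n-2)&n-2\end{pmatrix}.$$
Its determinant is positive. Its quadratic form is indefinite exactly when $(\kappa-1)^2(n-2)>4\kappa$, that is, when $n-1>\theta^2$. Both properties survive small perturbations of the plane. So we can fix $\epsilon>0$ and a rotor $(\bar x,U)$ with $AU$ orthogonal to every carrier.

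*Step 3: switches.* Consider an independent subset of the path $P$. Its $\omega$-weight is the number of path edges that it covers. This is $|P|-1$ for the two alternating classes, and at most $|P|-2$ otherwise. Also $|(c_0)_e|\bar x_e=\omega_e$. We can therefore choose $\mathcal O$ so that every vector supported on $P$, with direction close enough to $\pm c_0$, is a switch. Positive multiples of the $c_e$ are switches too, because each sibling conflicts with link $2$.

Apply Lemma 3 with this $\mathcal O$, obtaining $g_1,\dots,g_4$, $C$, $\ell$ and $T$. Let $\tilde g_j$ be the unique vector supported on $P$ that differs from $g_j$ by a combination of the $c_e$, $e\notin P$. Use the switches
$$\tfrac12(\tilde g_j\pm k'_0c_0)\quad(j=1,\dots,4),\qquad k'_ec_e\quad(e\notin P),$$
with all $k'$ large. Condition (4) holds for the $g_j$. It then holds for these switches, since the $k_e'c_e$ can supply the differences $g_j-\tilde g_j$.

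Every link has a channel state of its own, whose size is $k_e$ if $\bar x_e>0$ and $k'_e$ otherwise. Enlarge these from the leaves to $d$ until $B\lambda\succ0$. The arrivals (2) are admissible.

*Step 4: escape.* Let $\sigma_j$ be the mean of the two signs belonging to $\tilde g_j$. In $\mathcal O$, the fluid model reads
$$\dot x=A\Big(\tfrac32\tau p-\sum_j\sigma_jg_j-\sum_c\zeta_c\,c\Big),$$
where the last sum is over carriers. Put $\xi_c=c\cdot x$. Then $\zeta_c\xi_c\ge0$ for every carrier. For $c_0$, this follows from monotonicity of $\operatorname{Sgn}$. For $c_e$, it holds because $k'_e$ dominates the coefficients of the differences $g_j-\tilde g_j$.

Both $Ap=\bar x$ and $AU$ are orthogonal to the carriers. Hence $\dot\xi=-D\zeta$, and
$$\frac d{dt}\,\xi^\top D^{-1}\xi=-2\,\xi\cdot\zeta\le0. \tag{8}$$
If $\xi(0)=0$, then $\xi\equiv0$ and $\zeta=0$. In that case $\sigma_j\in\operatorname{Sgn}(g_j\cdot x)$, so $x$ solves the system of Lemma 3. Such initial points exist in $C_1$, since $C_1$ meets $\bar x+AU$.

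Let $C'=C\cap\{\xi^\top D^{-1}\xi\le\eta\ell^2\}$. By compactness of the set of fluid solutions, for small $\eta>0$ every solution from $C'\cap\{\ell=1\}$ stays in $\mathcal O$ until time $T$ and ends in $\operatorname{int}C\cap\{\ell>1\}$. By (8), it ends in $\operatorname{int}C'$. So $C'$ is an escape cone, and Lemma 1(ii) applies. ∎

### Proof of Theorem 4 (Loss of Capacity)

Serving branch $j$ in state $j$ supports rate $1.4$ per branch, and $1.21/0.87<1.4$. This proves admissibility.

If the leaves of a branch start with equal queues, they keep equal queues. We work in this subspace. Let $y_j$ be the leaf queue and $z_j$ the gateway queue of branch $j$, and put
$$W_j=2z_j+1.01\,(y_j-z_j)^+.$$
In the fluid model, states 1 and 2 grant the branches the rates
$$(r_1,r_2)=\begin{cases}(2.4,\,0)&\text{if }W_1>1.4\,W_2,\\(0,\,2.4)&\text{if }W_2>1.4\,W_1,\\(1.4,\,1.4)&\text{strictly in between,}\end{cases}$$
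with convex combinations on the boundaries. The flow into gateway $j$ is at most $1.01r_j$. It equals this if $y_j>z_j$, and it is zero if $y_j<z_j$. The flow out is at most $r_j+10^{-4}$, with equality if $z_j>0$.

For large $m$, three facts follow. All constants are independent of $m$.

1. Always $\dot y_j=O(1/m)$.
2. While $r_j\ge1.4$, the queue $z_j$ approaches $y_j$ at a speed bounded below. Once equal and positive, the two remain equal and decrease.
3. While $r_j=0$, the queue $z_j$ falls to zero at speed $10^{-4}$ and stays there, and $y_j$ increases.

Call *mode 1* the regime with $W_1>1.4W_2$, $z_1=y_1$ and $z_2=0$. Define mode 2 symmetrically. In either mode, the total backlog grows at rate $2.42-2.4001>0$. In mode 1, $y_1$ falls and $y_2$ rises, both at speeds of order $1/m$, until $y_1=0.707y_2$. At that moment $W_1=1.4W_2$.

We show that mode 2 begins $O(1)$ time later. Over a short interval of length $t$ after that moment, $W_1=2y_1$ decreases. Meanwhile $W_2=1.01y_2+0.99z_2$ ends above its initial value. Indeed, if the mean of $r_2$ over the interval is at most $1$, then $y_2$ has increased. Otherwise $z_2\ge(0.01-10^{-4})t$, which outweighs the $O(t/m)$ change in $y_2$.

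Hence $W_1<1.4W_2$ immediately afterward, and $r_2\ge1.4$. This inequality persists, because $W_1\le2y_1$ while $W_2$ rises at a speed bounded below until $z_2=y_2$. That takes time $O(1)$. Throughout any $O(1)$ time, $y_1/y_2=0.707+O(1/m)<1/1.4$. So once $z_2=y_2$, we have $W_2>1.4W_1$. Then $z_1$ empties in a further $O(1)$ time, and mode 2 begins.

Now start within distance $1/m$ of $(y_1,z_1,y_2,z_2)=(1,1,1,0)$. The solution enters mode 1 in time $O(1)$, passes to mode 2, and returns to mode 1 with $y_1>y_2$. It then reaches the ray through $(1,1,1,0)$. During this cycle the $y_j$ stay between positive constants. The solution spends time $\Theta(m)$ in the modes and $O(1)$ outside them, so its total backlog has increased when $m$ is large.

The cone generated by this neighborhood is therefore an escape cone, with $\ell$ the total backlog. Lemma 1(ii) completes the proof. ∎
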